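# Byzantine-Robust Federated Prediction Sets Without an Honest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated conformal prediction turns data held by many clients into prediction sets with a coverage guarantee. The Byzantine-robust certificate of Kang et al. (2024) needs a trusted model and a benign majority, and it does not bound the size of the sets. We propose Share-FCP, which learns the prediction sets themselves from untrusted reports and tolerates any number of malicious clients. Suppose that $K_b$ of $K$ clients are benign, each with $n$ samples from a common distribution. For any finite class of predictors, Share-FCP returns sets at most $\rho$ times as large as those in the class. Up to a vanishing term, its coverage trails that of the best predictor by at most
$$\Delta_n(r)=\max_{0\le p\le1}\;p\Big(1-r\big(1-(1-p)^n\big)\Big),\qquad r=\rho K_b/K .$$
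Enlarging the sets by $K/K_b$ therefore limits the damage of any attack to $1/(en)$. We prove that the whole curve $\Delta_n$ is exactly minimax as $K/K_b\to\infty$. The algorithm does not know $K_b$, and it reaches the class only through polynomially many calls to weighted empirical risk minimization. It is also optimal, in the same sense, for arbitrarily heterogeneous clients.

## 1 Introduction

A diagnostic model is safer to use when it returns a short list of conditions that very likely contains the right one. Conformal prediction (Vovk et al., 2005) provides such lists. Federated conformal prediction, or FCP (Lu et al., 2023), calibrates them on data spread over many hospitals or devices. Two quantities decide whether the lists are useful: coverage and size.

Some participants may report fabricated data. Kang et al. (2024) showed that such Byzantine clients can ruin either quantity, and proposed Rob-FCP, which discards clients with unusual score histograms. Their certificate concerns the coverage of a fixed model. Poisoned training data and set size lie outside it. They also identify $\lceil K/2\rceil$ malicious clients as the breakdown point, and ask whether restricting the attacker can raise it.

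Learning from untrusted clients appears to face three barriers. First, a benign minority cannot be identified. Second, even a malicious fraction $\epsilon<1/2$ causes an estimation error of order $\epsilon/\sqrt n$ (Qiao & Valiant, 2018). Third, the methods that approach this error are known to be efficient only for special classes (Chen et al., 2020; Jain & Orlitsky, 2020a,b).

In this paper, we show that prediction sets avoid all three barriers, at a price in size that we determine. A set can hold several answers, so the server need not decide who is honest. Share-FCP gives each client an equal share of a size budget, and malicious clients can waste only their own shares. For example, suppose that 80% of a large population of clients are malicious, and each benign client holds 10 samples from a common distribution. Share-FCP then returns at most five labels, and its coverage is within 3.6 percentage points of the accuracy of the best classifier in the class.

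**Technical Contributions:**

- We reduce Byzantine-robust learning of prediction sets to ordinary weighted training, for any number of malicious clients.
- We certify size and coverage together in finite samples. The Byzantine penalty is $O(1/n)$, independent of the complexity of the class (Theorem 1).
- We find the minimax trade-off between size and coverage, for identical and for arbitrarily heterogeneous benign clients (Theorems 1 and 2).
- We show that a malicious majority makes a size budget or trusted data necessary, and we obtain exact conformal validity from a local holdout set (Theorem 3).

## 2 Preliminaries

### 2.1 Prediction sets

Let $\mathcal Z=\mathcal X\times\mathcal Y$. A predictor is a set $S\subseteq\mathcal Z$, which outputs $S(x)=\{y:(x,y)\in S\}$. We write $Pg=\int g\,dP$, so the coverage of $S$ is $P(S)=P1_S$.

Size is given by a measure $\nu$ on $\mathcal Z$. Examples are the number of labels in $S(x)$ at one input, the volume of $S(x)$, or the average of either over inputs.

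A *randomized predictor* is a function $F:\mathcal Z\to[0,1]$. It outputs $\{y:F(x,y)>U\}$ for a fresh uniform $U\in[0,1)$, so it has coverage $PF$ and expected size $\nu F$. With finitely many labels, systematic sampling gives the same coverage and never outputs more than $\lceil\sum_yF(x,y)\rceil$ labels.

We compare with a finite class $\mathcal S$, such as the top-$s$ predictors of a network. A model stored in $b$ bits has $\log|\mathcal S|\le b$. We say that $F$ has *inflation* at most $\rho$ if $\nu F\le\rho\max_{S\in\mathcal S}\nu(S)$. A *training oracle* takes finitely many points with nonnegative weights and returns an $S\in\mathcal S$ that covers the largest weight.

### 2.2 Federated prediction sets

There are $K$ clients. Each benign client $k$ holds $n$ i.i.d. samples from a distribution $P_k$, independently of the other clients. As in FCP, the test distribution $P$ is the average of the benign $P_k$. We measure the loss in coverage by
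$$\operatorname{gap}(F)=\max_{S\in\mathcal S}P(S)-PF .$$

## 3 Share-FCP and coverage guarantees

### 3.1 Threat model

A fixed but unknown set of $K_b\ge1$ clients is benign, and the other $K_m=K-K_b$ clients are malicious. Every client reports $n$ points, whose empirical distribution we denote by $\hat P_k$. Benign clients report their samples. Malicious clients may collude, inspect all benign reports, and report anything. If the predictors are unions of cells of a fixed partition, a histogram suffices as the report.

Let $\operatorname{avg}_k$ denote the average over benign clients. Put $N=K_bn$ and $\hat P=\operatorname{avg}_k\hat P_k$. We quantify heterogeneity by
$$\sigma^2=\sup_{g:\mathcal Z\to[0,1]}\operatorname{avg}_k\big(\sqrt{P_kg}-\sqrt{Pg}\big)^2 .$$
By the triangle inequality in $L^2$, this is at most the mean squared Hellinger distance $\operatorname{avg}_k\int(\sqrt{dP_k}-\sqrt{dP})^2$.

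### 3.2 Share-FCP algorithm

The inputs are an inflation $\rho>0$ and an accuracy $\eta\in(0,1/4]$. Set
$$a=\frac1{Kn},\quad m=\Big\lceil\frac{6\log(2/a)}{\eta^2}\Big\rceil,\quad \zeta=\eta a,\quad T=\Big\lceil\frac{\log(2/a)}{\eta\zeta}\Big\rceil,\quad \theta=\frac{(1+\eta)(1+4\eta)K}{\rho}.$$

**Ensembles.** Weights $w\in\mathbb R_+^{\mathcal S}$ define the vote $f_w=\sum_Sw(S)1_S$. A point whose vote has reached $1$ needs no further support. We express this with the smoothed step function
$$\psi(x)=\mathbb P[\operatorname{Poisson}(mx)<m].$$

**Weighted training.** The server maintains a *usage function*, starting from $u_1\equiv a$. In round $t=1,\dots,T$, it weights each client inversely to its usage:
$$Q_t=\sum_{k=1}^K\frac{\hat P_k}{\hat P_ku_t}.$$
It then finds weights $w_t$ such that $f_t=f_{w_t}$ and $c_t=f_t\,\psi(f_t)$ satisfy
$$Q_t\big(\psi(f_t)1_S\big)\le(1+\eta)\theta\quad\text{for all }S\in\mathcal S,\qquad\quad \theta\|w_t\|_1\le Q_tc_t. \tag{1}$$
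These are approximate optimality conditions of a concave problem. Appendix C meets them by boosting with the training oracle.

**Usage update.** The server sets
$$u_{t+1}=(1-\zeta)u_t+\zeta(a+c_t). \tag{2}$$
After $T$ rounds it outputs
$$F=\min\Big\{1,\ \frac{1+\eta}T\sum_{t=1}^Tf_t\Big\}.$$

**Why malicious clients gain little.** Think of $\theta$ as the price of a unit of ensemble weight, and of $\hat P_kc_t/\hat P_ku_t$ as the payment of client $k$. The second condition in (1) says that the payments cover the ensemble. The update (2) keeps every client's average payment below roughly one, whatever that client reports. The first condition says that no predictor remains in excess demand. It still holds after we delete the malicious clients from $Q_t$, because their terms are nonnegative.

### 3.3 Coverage guarantee of Share-FCP

Let $r=\rho K_b/K$ be the benign clients' share of the budget, and recall
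$$\Delta_n(r)=\max_{0\le p\le1}p\big(1-r(1-(1-p)^n)\big).$$

**Theorem 1 (Size and coverage of Share-FCP).** *For all reports, Share-FCP makes $\operatorname{poly}(Kn,\rho,1/\eta)$ oracle calls, and its output $F$ has inflation at most $\rho$ for every size measure $\nu$. Let $\beta\in(0,1)$ and*
$$D=(m\rho+2)\log(2|\mathcal S|)+\log(4/\beta).$$
*With probability at least $1-\beta$ over the benign samples, the following hold for all malicious reports.*

*(i) In terms of the heterogeneity $\sigma^2$,*
$$\operatorname{gap}(F)\le(1-e^{-10\eta}r)_++\frac6n+3\sigma^2+\frac{4D}{\eta N}.$$

*(ii) Regardless of heterogeneity,*
$$\operatorname{gap}(F)\le\Delta_1(r)+10\eta+\frac{4D}{\eta N}.$$

*(iii) If the benign distributions are identical and $N\ge2D\eta^{-11}$, then*
$$\operatorname{gap}(F)\le\Delta_n(r)+17\eta .$$

*Remark.* **(R1)** The first term in (i) vanishes once $\rho\ge e^{10\eta}K/K_b$. What remains is a Byzantine penalty, a heterogeneity penalty and a sampling penalty. The last is $\tilde O(\rho\log|\mathcal S|/(\eta^3N))$, with no margin or realizability assumption. The class enters only through the pooled sample size $N$, so $n$ can be far too small for local training.

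**(R2)** We have $\Delta_n(1)=n^n/(n+1)^{n+1}$, and $\Delta_n(r)\le1/(ern)$ for $r\ge1$. Also, $\Delta_1(r)=1/(4r)$ for $r\ge1/2$.

**(R3)** If some $S\in\mathcal S$ exceeds coverage $1-\alpha$ by one of the three bounds, then $PF\ge1-\alpha$.

**(R4)** The algorithm uses neither $K_b$ nor $\sigma$. The theorem therefore also applies to any fixed group of benign clients, with that group's own share, distribution and best predictor.

**(R5)** Suppose that $1\le K_m\le\eta K$ is known and the benign distributions are identical. Merge the clients into $\lceil K_m/\eta\rceil$ equal groups, discarding any remainder. At most an $\eta$ fraction of the groups is contaminated. Part (i) then gives a Byzantine penalty of $O(K_m/(\eta Kn))$ at inflation $1+O(\eta)$. At inflation exactly $1$, the two Bernoulli distributions of Qiao & Valiant (2018) force a gap of order $K_m/(K\sqrt n)$.

**(R6)** An oracle that attains only a fraction $\kappa$ of the optimal weight gives the same theorem with $\kappa r$ in place of $r$. Indeed, only the first inequality in (1) changes, by a factor $1/\kappa$.

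*Proof sketch.* A logarithmic potential bounds each client's payments, and hence the size. A telescoping sum bounds the gap by the average of $Pg_t-Pv_t$, for functions whose ratios $\hat P_kg_t/\hat P_kv_t$ average at most about $1/r$ over benign clients. Cauchy–Schwarz then gives (i), and Jensen's inequality gives (ii). For (iii), we prove a sharp inequality for the expected ratio of two empirical means. The full proof is in Appendix B.1.

## 4 Optimality of Share-FCP

The following bounds apply to every procedure with inflation at most $\rho$, where size is the number of labels. The procedure may be interactive, computationally unbounded, and told $K_b$.

**Theorem 2 (Lower bounds).** *Fix $n$, $\rho$ and $L=K/K_b>1$. As $K\to\infty$, the worst-case expected gap of every procedure is at least the following, up to $o(1)$. The hard classes have cardinality independent of $K$.*

*(i) For identical benign distributions, $1-\rho/\lfloor L\rfloor$.*

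*(ii) For identical benign distributions and $r\ge1$, $\ \dfrac{K_m}{K}\cdot\dfrac1{4rn}$.*

*(iii) For $r\ge1$ and heterogeneity at most $\sigma^2$, where $\sigma^2\le K_m/(rK)$, $\ \sigma^2/4$.*

*(iv) A quantity that, as $L\to\infty$ with $r$ fixed, tends to $\Delta_n(r)$ for identical benign distributions and to $\Delta_1(r)$ for arbitrary ones.*

*Remark.* **(R1)** By (iv), the curves in Theorem 1(ii) and (iii) cannot be lowered at any $n$ or $r$. One algorithm attains both.

**(R2)** By (i), the inflation $K/K_b$ is optimal up to rounding. The breakdown point $1/2$ is the case $\rho=1$: for an integer $\rho$, a constant gap is unavoidable once $K_m/K\ge\rho/(\rho+1)$.

**(R3)** By (ii), $\Delta_n(r)$ is within a factor $8/e<3$ of optimal whenever $r\ge1$ and $K_m\ge K/2$.

*Proof sketch.* The best predictor outputs a rare label. For each benign report containing that label, the attacker submits one imitation for each decoy label. The true label and the decoys then look alike, and the budget cannot cover them all. Appendix B.2 gives the details.

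## 5 Share-FCP with an unknown size budget

Theorem 1 starts from a class whose predictors have a chosen size. Conformal prediction usually starts from a level $1-\alpha$ and lets the data decide the size. With a malicious majority, this last step requires trusted data, and a client's own holdout set suffices.

Take classes $\mathcal S_1,\dots,\mathcal S_I$ whose predictors have size at most $s_i=2^is_0$. Let $F_i$ be the output of Share-FCP on $\mathcal S_i$. Give a point $z$ the nonconformity score $\min\{i:F_i(z)>U\}$, where $\min\emptyset=\infty$ and each point has its own $U$. A client with $n_0$ holdout points takes their $\lceil(1-\alpha)(n_0+1)\rceil$-th smallest score $\hat q$, or $\hat q=\infty$ if this rank exceeds $n_0$. It predicts all labels with score at most $\hat q$.

**Theorem 3 (Nominal coverage).**

*(i) Let $K_m\ge K_b$ and let $\mathcal Y$ be finite. Suppose that a procedure without trusted data has marginal coverage at least $1-\alpha$ for every distribution and attack. Then some attack forces its expected size to at least $(1-\alpha)|\mathcal Y|$, even when the benign label is constant.*

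*(ii) Let the holdout and test points be i.i.d. from $P$ and independent of the reports. For any number of malicious clients, the procedure above has marginal coverage at least $1-\alpha$. Let $\varepsilon$ be a gap bound from Theorem 1 for $\mathcal S_i$, and suppose that some $S\in\mathcal S_i$ satisfies*
$$P(S)\ge1-\alpha+\varepsilon+\frac1{n_0}+\sqrt{\frac{\log(1/\beta)}{2n_0}}.$$
*Then, with probability at least $1-2\beta$, the expected size is at most $2\rho s_i$.*

*Proof sketch.* For (i), malicious clients pose as a population with uniform labels. Part (ii) combines Theorem 1 with the usual split conformal argument. See Appendix B.3.

## 6 Related work

**Conformal prediction** was brought to the Byzantine federated setting by Kang et al. (2024). Lari et al. (2026) add partial model sharing. Dubey et al. (2026) certify coverage for federated retrieval, where nodes may misreport at both calibration and test time. Without adversaries, set size is studied by Sadinle et al. (2019) and Gao et al. (2025), and size budgets by Denis & Hebiri (2017). Our output is a randomized vote, as in Gasparin & Ramdas (2024).

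**Learning from untrusted batches** was introduced by Qiao & Valiant (2018), who asked what can be done with a benign minority. With a benign majority, Konstantinov et al. (2020) learn general classes with a Byzantine penalty that grows with the complexity of the class. Jain & Orlitsky (2020b) reduce it to $O(\epsilon\sqrt{\log(1/\epsilon)/n})$. These methods do not enlarge their output, so the $\epsilon/\sqrt n$ lower bound applies to them. Returning several answers is the idea of list-decodable learning (Charikar et al., 2017), which Das et al. (2023) develop for batched linear regression under distributional assumptions. Bousquet & Zhivotovskiy (2021) obtain fast rates from a different relaxation, abstention. To our knowledge, the $1/n$ penalty, the curve $\Delta_n$ and the reduction to weighted training are new.

**Fair division** supplies the idea of equal budgets. Conditions (1) adapt Lindahl equilibria for public goods (Foley, 1970; Fain et al., 2016). The update (2) resembles pacing in repeated auctions (Gao et al., 2021), where guarantees without convergence are also known (Gaitonde et al., 2023). Poisson smoothing appears in multi-coverage algorithms (Barman et al., 2020). Sampling an ensemble to prove generalization is due to Schapire et al. (1998).

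## 7 Conclusion

Prediction sets can be learned with any number of malicious clients, using only a standard training oracle. Enlarging the sets by $K/K_b$ leaves an asymptotic coverage loss below $1/(en)$ for identical benign clients. The curves $\Delta_n$ and $\Delta_1$ give the exact trade-off when benign clients are a small minority.

## A Limitations and future works

The curve $\Delta_n$ is exact only as $K/K_b\to\infty$, and the exact value at a fixed ratio remains open. We have not optimized the number of oracle calls or the dependence of the sampling terms on $\rho$ and $\eta$, and we report no experiments. The training oracle can itself be computationally hard, as it can without attackers. The benign set is fixed before the samples are drawn. Finally, clients reveal samples or histograms, so a differentially private version would be valuable.

## B Omitted proofs

### B.1 Proof of Theorem 1

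We use one tail bound repeatedly. Let $X$ have mean $\mu$ and be either Poisson or a sum of independent $[0,1]$ variables. Then $\mathbb Ee^{\lambda X}\le\exp(\mu(e^\lambda-1))$. Choosing $e^\lambda=\sqrt{x/\mu}$ and using $\lambda\ge1-e^{-\lambda}$ gives
$$\mathbb P[X\ge x]\le e^{-(\sqrt x-\sqrt\mu)^2}\ \ (x\ge\mu),\qquad \mathbb P[X\le x]\le e^{-(\sqrt x-\sqrt\mu)^2}\ \ (0\le x\le\mu). \tag{3}$$

For $V\sim\operatorname{Poisson}(mx)$ we also have
$$x\psi(x)=\mathbb E\big[\tfrac Vm1\{V\le m\}\big]\le\min\{1,x\}. \tag{4}$$
Hence $0\le c_t\le1$ and $a\le u_t\le1+a\le2$. The number of oracle calls is bounded in Appendix C.

**Lemma B.1 (Size).** *For all reports, $\frac{1+\eta}T\sum_t\|w_t\|_1\le\rho$. Consequently, $F$ has inflation at most $\rho$ for every $\nu$.*

*Proof.* Fix any client $k$, benign or not, and let $e_{k,t}=\hat P_kc_t/\hat P_ku_t$. Then $\zeta e_{k,t}\le\zeta/a=\eta$. By (2),
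$$\log\frac{\hat P_ku_{t+1}}{\hat P_ku_t}\ge\log\big((1-\zeta)(1+\zeta e_{k,t})\big)\ge-\frac\zeta{1-\zeta}+\frac{\zeta e_{k,t}}{1+\eta}.$$
Summed over $t$, the left side is at most $\log(2/a)\le\eta\zeta T$. Since $\zeta\le\eta\le1/4$,
$$\sum_te_{k,t}\le(1+\eta)\Big(\frac1{1-\eta}+\eta\Big)T\le(1+4\eta)T .$$
By (1), $\theta\sum_t\|w_t\|_1\le\sum_{k,t}e_{k,t}\le(1+4\eta)KT$. Substituting $\theta$ proves the first claim. The second follows from $\nu f_t\le\|w_t\|_1\max_S\nu(S)$. ∎

Fix $S\in\mathcal S$ maximizing $P(S)$, and put
$$g_t=\psi(f_t)1_S,\qquad v_t=\frac{u_t}{1+\eta}.$$

**Lemma B.2 (Reduction to ratios).** *For all reports,*
$$\operatorname{gap}(F)\le\frac1T\sum_t(Pg_t-Pv_t)+2a, \tag{5}$$
$$\operatorname{avg}_k\frac{\hat P_kg_t}{\hat P_kv_t}\le\frac{e^{7\eta}}r\quad\text{for every }t. \tag{6}$$

*Proof.* Drop the malicious terms from the first condition in (1). This bounds the left side of (6) by
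$$\frac{(1+\eta)^2\theta}{K_b}=\frac{(1+\eta)^3(1+4\eta)}r\le\frac{e^{7\eta}}r .$$

For (5), we claim that at every point of $\mathcal Z$,
$$1_S-\min\{1,(1+\eta)f_t\}\le g_t-\frac{c_t}{1+\eta}+a. \tag{7}$$
Outside $S$, this follows from (4). Inside $S$, write $x$ for the value of $f_t$. The right side is then $\psi(x)(1-\frac x{1+\eta})+a$. For $\eta\le1/4$,
$$\sqrt{1+\eta}-1\ge1-(1+\eta)^{-1/2}\ge\eta/\sqrt6,\qquad e^{-m\eta^2/6}\le a .$$
There are three cases.

- If $x\le1/(1+\eta)$, then (3) gives $\psi(x)\ge1-a$. The right side is at least $1-\frac x{1+\eta}\ge1-(1+\eta)x$.
- If $1/(1+\eta)<x\le1+\eta$, the left side is zero and the right side is nonnegative.
- If $x>1+\eta$, the left side is zero, and (3) and (4) give $x\psi(x)\le a$.

This proves (7). Next, summing (2) gives
$$\zeta\sum_t(a+c_t-u_t)=u_{T+1}-a\ge0,$$
so $\sum_tu_t\le\sum_tc_t+aT$. Average (7) over $t$, apply this inequality and the concavity of $\min\{1,\cdot\}$, and integrate against $P$. ∎

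Define $\Lambda_n(R)=\Delta_n(1/R)$ for $R>0$, and $\Lambda_n(0)=0$.

**Lemma B.3 (The curve).** *We have $\Lambda_n(R)\ge(1-1/R)_+$. The function $\Lambda_n$ is Lipschitz, with $0\le\Lambda_n'(R)\le\min\{1,1/R\}$ almost everywhere. The function $\Lambda_1$ is concave. For $r\ge1$, $\Delta_n(r)\le1/(ern)$.*

*Proof.* The first claim follows by taking $p\in\{0,1\}$. Write $q=1-(1-p)^n\ge p$. A maximizer of $p(1-q/R)$ has $p\le q\le R$. Thus $\Lambda_n(R)\le R$, and the derivative in $R$ at the maximizer is $pq/R^2\le\min\{1,1/R\}$.

Direct maximization gives $\Lambda_1(R)=R/4$ for $R\le2$ and $\Lambda_1(R)=1-1/R$ for $R\ge2$. This function is concave.

For the last claim, only $t=rq<1$ matters. By convexity of $-\log(1-\cdot)$,
$$np\le-\log(1-q)\le-\tfrac1r\log(1-t).$$
Finally, $-(1-t)\log(1-t)\le1/e$. ∎

The next lemma is the source of the exact curve.

**Lemma B.4 (Sharp ratio inequality).** *Let $Z_1,\dots,Z_n$ be i.i.d. from $P$. Let $g:\mathcal Z\to[0,1]$, and let $v$ be bounded between two positive constants. Put*
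$$R=\mathbb E\,\frac{\sum_ig(Z_i)}{\sum_iv(Z_i)} .$$
*Then $Pg-Pv\le\Lambda_n(R)$.*

*Proof.* Let $\gamma=Pg$ and $\kappa=Pv$. The case $\gamma=0$ is trivial. Whenever $\kappa R\ge\gamma>0$, we are done because
$$\gamma-\kappa\le\gamma(1-1/R)\le\Lambda_n(R).$$
By Jensen's inequality this covers $\gamma=1$, so assume $0<\gamma<1$.

Given the $Z_i$, draw independent $B_i\sim\operatorname{Bernoulli}(g(Z_i))$. Then $B=\sum_iB_i$ is $\operatorname{Binomial}(n,\gamma)$, and $R=\mathbb E[B/\sum_iv(Z_i)]$. Let $\kappa_j=\mathbb E[v(Z_1)\mid B_1=j]$, so that $\kappa=\gamma\kappa_1+(1-\gamma)\kappa_0$. Jensen's inequality, conditionally on the $B_i$, gives
$$R\ge\mathbb E\,\frac B{B\kappa_1+(n-B)\kappa_0}.$$

*Case (1): $\kappa_0\ge\kappa_1$.* The fraction is convex in $B\in[0,n]$, so $R\ge\gamma/\kappa$ and we are done.

*Case (2): $\kappa_0<\kappa_1$.* Put $b=n\kappa_0/(\kappa_1-\kappa_0)>0$. Then
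$$\kappa R\ge\frac{n\gamma+b}n\,\mathbb E\frac B{B+b}=\gamma-\frac bn\,\mathbb E\frac{n\gamma-B}{B+b}.$$
Write $1/(B+b)=\int_0^1x^{B+b-1}dx$. With $p_x=\gamma(1-x)$, the binomial generating function gives
$$\mathbb E\big[(n\gamma-B)x^B\big]=n(1-\gamma)\,p_x(1-p_x)^{n-1}.$$
Therefore
$$\kappa R\ge\gamma-(1-\gamma)\int_0^1bx^{b-1}\,p_x(1-p_x)^{n-1}\,dx .$$
Since $bx^{b-1}$ is a probability density, the integral is at most $p(1-p)^{n-1}$ for some $p\in[0,\gamma]$. For this $p$,
$$\gamma-\kappa\le\gamma-\frac{\gamma-(1-\gamma)p(1-p)^{n-1}}R .$$
With $p$ and $R$ held fixed, the right side is affine in $\gamma\in[p,1]$. At $\gamma=1$ it equals $1-1/R$. At $\gamma=p$ it equals $p\big(1-(1-(1-p)^n)/R\big)$. Both values are at most $\Lambda_n(R)$. ∎

We now prove the three bounds. Part (a) establishes uniform concentration, and parts (b), (c) and (d) prove (i), (ii) and (iii).

**Part (a): uniform concentration.** For $j\ge0$ and $S_0,S_1,\dots,S_j\in\mathcal S$, let $V=1_{S_1}+\dots+1_{S_j}$. Call the two functions
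$$1_{S_0}1\{V<m\}\qquad\text{and}\qquad\tfrac Vm1\{V\le m\}$$
*atoms*, and give them the cost $d=(j+2)\log(2|\mathcal S|)+\log(4/\beta)$. Atoms take values in $[0,1]$. There are at most $2|\mathcal S|^{j+1}$ of them for each $j$, so
$$\sum_{\text{atoms}}e^{-d}\le\beta/4. \tag{8}$$

For a fixed atom $h$ of cost $d$, each of the following inequalities fails with probability at most $e^{-d}$:
$$\hat Ph\le(1+\eta)Ph+\frac d{\eta N},\qquad \hat Ph\ge(1-\eta)Ph-\frac d{\eta N}, \tag{9}$$
$$\operatorname{avg}_k\Big(\sqrt{\hat P_kh}-\sqrt{P_kh}\Big)^2\le\frac{2\log3}n+\frac{2d}N. \tag{10}$$
For (9), use the moment bound preceding (3) with $\lambda=\pm\eta$. For (10), let $W_k=n\big(\sqrt{\hat P_kh}-\sqrt{P_kh}\big)^2$. By (3), $\mathbb P[W_k\ge x]\le2e^{-x}$, so $\mathbb Ee^{W_k/2}\le3$. The $W_k$ are independent, and Markov's inequality for $\exp(\sum_kW_k/2)$ gives (10).

By (8), with probability at least $1-3\beta/4$, all three inequalities hold for all atoms. They then hold for every mixture of atoms, with $d$ replaced by the mean cost. For (10), this uses the joint convexity of $(\sqrt x-\sqrt y)^2$.

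The functions of the algorithm are such mixtures. Take $\operatorname{Poisson}(mw_t(S'))$ copies of each $S'\in\mathcal S$, independently. The resulting count $V(z)$ is $\operatorname{Poisson}(mf_t(z))$, and the mean number of sets is $m\|w_t\|_1$. By the definition of $\psi$ and (4), $g_t$ and $c_t$ are mixtures of atoms with mean cost
$$d_t=(m\|w_t\|_1+2)\log(2|\mathcal S|)+\log(4/\beta).$$
Moreover,
$$u_t-a=\sum_{i<t}\zeta(1-\zeta)^{t-1-i}c_i .$$
This is also a mixture of atoms, once the remaining weight is placed on the zero atom, which has $j=0$. Let $d_t'$ be its mean cost. The coefficients of each $c_i$ sum over $t$ to at most one. Lemma B.1 therefore gives
$$\frac1T\sum_td_t\le D,\qquad\frac1T\sum_td_t'\le D. \tag{11}$$
From (9) we obtain
$$\hat Pg_t\ge(1-\eta)Pg_t-\frac{d_t}{\eta N},\qquad\hat Pv_t\le(1+\eta)Pv_t+\frac{d_t'}{\eta N}. \tag{12}$$
We will also use $2a\le2/N\le D/(3\eta N)$.

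**Part (b): proof of (i).** Let $\Sigma_t$ be the variance of $\sqrt{\hat P_kg_t}$ across benign clients. Cauchy–Schwarz and (6) give
$$0\le\hat Pg_t-\Sigma_t=\Big(\operatorname{avg}_k\sqrt{\hat P_kg_t}\Big)^2\le\Big(\operatorname{avg}_k\frac{\hat P_kg_t}{\hat P_kv_t}\Big)\hat Pv_t\le\frac{e^{7\eta}}r\,\hat Pv_t .$$
By (10) and the definition of $\sigma^2$,
$$\Sigma_t\le\operatorname{avg}_k\Big(\sqrt{\hat P_kg_t}-\sqrt{Pg_t}\Big)^2\le2\sigma^2+\frac{4\log3}n+\frac{4d_t}N .$$
Let $\lambda=\min\{\frac1{1-\eta},\frac{e^{-7\eta}r}{1+\eta}\}$. Then $\lambda\le4/3$ and $\lambda(1-\eta)\ge\min\{1,e^{-10\eta}r\}$. By (12),
$$Pv_t\ge\lambda(\hat Pg_t-\Sigma_t)-\frac{d_t'}{\eta N}\ge\lambda(1-\eta)Pg_t-\frac43\Big(\Sigma_t+\frac{d_t}{\eta N}\Big)-\frac{d_t'}{\eta N}.$$
Using $Pg_t\le1$ and $4\le1/\eta$, we conclude that
$$Pg_t-Pv_t\le(1-e^{-10\eta}r)_++3\sigma^2+\frac6n+\frac{\frac83d_t+d_t'}{\eta N}.$$
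Averaging over $t$ and applying (5) and (11) proves (i).

**Part (c): proof of (ii).** Let $R_k=\hat P_kg_t/\hat P_kv_t$. Since $\hat P_kg_t\le1$,
$$\hat P_kg_t-\hat P_kv_t\le(1-1/R_k)_+\le\Lambda_1(R_k).$$
By (6) and Lemma B.3,
$$\hat Pg_t-\hat Pv_t\le\Lambda_1(e^{7\eta}/r)\le\Delta_1(r)+7\eta .$$
By (12), $g_t\le1$ and $v_t\le2$, replacing $\hat P$ with $P$ costs at most $3\eta+(d_t+d_t')/(\eta N)$. Now apply (5) and (11).

**Part (d): proof of (iii).** Here $\sigma=0$ and $4D/(\eta N)\le\eta$. If $n\ge1/\eta$, then (i) gives
$$\operatorname{gap}(F)\le(1-r)_++17\eta\le\Delta_n(r)+17\eta .$$
So assume $n<1/\eta$, which implies $K_b\ge2D\eta^{-10}$.

For $g:\mathcal Z\to[0,1]$ and $v\ge0$, define
$$\hat R(g,v)=\operatorname{avg}_k\frac{\hat P_kg}{\hat P_kv+\eta},$$
and let $R(g,v)$ be its expectation for fixed $g,v$.

Put $\ell=\lceil\eta^{-6}\rceil$. For any $2\ell$ atoms $h_1,\dots,h_{2\ell}$ of total cost $d$, define
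$$\tilde g=\frac1\ell\sum_{i\le\ell}h_i,\qquad\tilde v=\frac1{1+\eta}\Big(a+\frac1\ell\sum_{i>\ell}h_i\Big).$$
The summands of $\hat R$ are independent and lie in $[0,1/\eta]$. By (8), the sum of $e^{-d}$ over all such tuples is at most $\beta/4$. Hoeffding's inequality therefore shows that, with probability at least $1-\beta/4$, all tuples satisfy
$$R(\tilde g,\tilde v)\le\hat R(\tilde g,\tilde v)+\frac1\eta\sqrt{\frac d{2K_b}}. \tag{13}$$
Together with part (a), the total failure probability is at most $\beta$.

Now fix the reports. Draw $\ell$ atoms independently from the mixture for $g_t$, and $\ell$ from the mixture for $u_t-a$. At every point, $\mathbb E|\tilde g-g_t|$ and $\mathbb E|\tilde v-v_t|$ are at most $1/(2\sqrt\ell)$. On $[0,1]\times[0,\infty)$, the map $(x,y)\mapsto x/(y+\eta)$ is $\eta^{-2}$-Lipschitz in each argument. Replacing $(g_t,v_t)$ with $(\tilde g,\tilde v)$ thus changes each of $R$ and $\hat R$ by at most $\eta^{-2}/\sqrt\ell\le\eta$ in expectation.

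Taking the expectation of (13) over these draws and using (6), we get
$$R(g_t,v_t)\le\frac{e^{7\eta}}r+2\eta+\xi_t,\qquad\xi_t=\frac1\eta\sqrt{\frac{\ell(d_t+d_t')}{2K_b}}.$$
By (11) and concavity, the average of $\xi_t$ is at most $\eta^{-1}\sqrt{\ell D/K_b}\le\eta$.

Apply Lemma B.4 to $g_t$ and $v_t+\eta$, and then Lemma B.3:
$$Pg_t-Pv_t\le\eta+\Lambda_n\big(R(g_t,v_t)\big)\le\Delta_n(r)+10\eta+\xi_t .$$
By (5) and $2a\le\eta$, the gap is at most $\Delta_n(r)+12\eta$. ∎

### B.2 Proof of Theorem 2

**Construction.** Fix an integer $M\ge1$ and numbers $\pi,p\in(0,1]$. There is a single input. The labels are $1,\dots,M$ together with $K$ background labels, and $\mathcal S=\{\{1\},\dots,\{M\}\}$. The size constraint is $\sum_yF(y)\le\rho$.

Let $H$ be uniform on the background labels, and draw $i$ uniformly from $\{1,\dots,M\}$. Give $\lfloor\pi K_b\rfloor$ benign clients the distribution $p\delta_i+(1-p)H$, and give the other benign clients $H$. Assign all roles to the $K$ client identities by a uniformly random permutation.

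**Attack.** Call a benign report *marked* if it contains $i$. For each marked report and each $i'\in\{1,\dots,M\}\setminus\{i\}$, one malicious client submits a copy in which $i$ is replaced by $i'$ and the background labels are redrawn. The remaining malicious clients submit samples from $H$. In an interactive protocol, they all behave honestly with respect to these data.

Let $E$ be the event that there are too few malicious clients for this attack. If
$$(M-1)\,\pi\big(1-(1-p)^n\big)<L-1, \tag{14}$$
then $\mathbb P[E]\to0$ by the law of large numbers. If $M\le L$, then $E$ is impossible.

**Analysis.** The event $E$ is independent of $i$. Outside $E$, each marked pattern of positions appears once with each of the $M$ labels. All other entries are independent draws from $H$, and the reports come in uniformly random order. So the reports are independent of $i$ given $E^c$, and
$$\mathbb EF(i)\le\rho/M+\mathbb P[E].$$
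Also $HF\le\rho/K$. Under (14), or when $M\le L$, it follows that
$$\mathbb E\operatorname{gap}(F)\ge\pi p\,(1-\rho/M)-o(1). \tag{15}$$
The same bound then holds for some fixed $i$ and some fixed assignment of roles.

**Choice of parameters.** The benign distributions are identical when $\pi=1$.

(i) Take $\pi=p=1$ and $M=\lfloor L\rfloor$.

(ii) Take $\pi=1$, $M=\lceil2\rho\rceil$ and $p=(L-1)/(2\rho n)$. Condition (14) holds because $1-(1-p)^n\le np$ and $M-1<2\rho$. The main term of (15) is at least $p/2=K_m/(4rKn)$.

(iii) We may assume $\sigma>0$. Take $M=\lceil2\rho\rceil$, $\pi=(L-1)/(2\rho)$ and $p=\sigma^2/(2\pi)\le1$. Then (14) holds, and the main term of (15) is at least $\sigma^2/4$. For every $g$ with values in $[0,1]$,
$$\operatorname{avg}_k\big(\sqrt{P_kg}-\sqrt{Pg}\big)^2\le\operatorname{avg}_k\big|P_k(\{i\})-P(\{i\})\big|\le2\pi p=\sigma^2,$$
so the heterogeneity constraint is met.

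(iv) Put $q=\pi(1-(1-p)^n)$ and $M=\lfloor(L-1)/q\rfloor$. Then (14) holds, and $\rho/M\to rq$ as $L\to\infty$. The main term of (15) tends to $\pi p(1-rq)$. Setting $\pi=1$ and optimizing over $p$ gives $\Delta_n(r)$. Setting $p=1$ and optimizing over $\pi$ gives $\Delta_1(r)$. ∎

### B.3 Proof of Theorem 3

(i) Use a single input. Let $K_b$ malicious clients report i.i.d. uniform labels, and let all other clients report the constant benign label. The reports have the same law as in the scenario where those $K_b$ clients are benign and the test label is uniform. In that scenario, coverage equals the expected size divided by $|\mathcal Y|$. Hence the expected size is at least $(1-\alpha)|\mathcal Y|$ in both scenarios.

(ii) Given the reports, the $n_0$ holdout scores and the test score are i.i.d. The test score is therefore at most $\hat q$ with probability at least $1-\alpha$.

By Theorem 1, $PF_i\ge P(S)-\varepsilon$ with probability at least $1-\beta$. Each holdout score is at most $i$ with probability at least $PF_i$. By Hoeffding's inequality, with further probability at least $1-\beta$, at least $(1-\alpha)n_0+1$ holdout scores are at most $i$. Then $\hat q\le i$, and the expected size is at most
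$$\sum_{j\le i}\nu F_j\le\rho\sum_{j\le i}s_j\le2\rho s_i .\qquad∎$$

## C Weighted training step of Share-FCP

We show how to satisfy (1). Let $Q=Q_t$, whose total mass is at most $K/a$. Define
$$\phi(x)=\int_0^x\psi(x')\,dx'=\mathbb E\min\Big\{1,\frac{\operatorname{Poisson}(mx)}m\Big\},\qquad\Gamma(w)=Q\phi(f_w)-\theta\|w\|_1 .$$
The function $\Gamma$ is concave and at most $K/a$. Start from $w=0$ and repeat the following steps.

1. Call the oracle on the reported points, weighted by $\psi(f_w)\,dQ$. Let $S$ be its answer.
2. If $Q(\psi(f_w)1_S)\le(1+\eta)\theta$, return $w$.
3. Add $\delta=\eta\theta a/(mK)$ to $w(S)$.
4. Replace $w$ with $\lambda w$, where $\lambda\ge0$ maximizes $\Gamma(\lambda w)$.

Since $|\psi'|\le m$, step 3 increases $\Gamma$ by at least
$$\delta\eta\theta-\frac{m\delta^2K}{2a}=\frac{\eta^2\theta^2a}{2mK}.$$
Step 4 does not decrease $\Gamma$. As $\theta\ge K/\rho$, the loop makes at most $1+2m(\rho/(\eta a))^2$ oracle calls. Over $T$ rounds, the total is polynomial in $Kn$, $\rho$ and $1/\eta$.

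The stopping rule gives the first condition in (1). The second holds trivially at $w=0$. After step 3 we have $\Gamma(w)>\Gamma(0)$, while $\Gamma(\lambda w)\to-\infty$ as $\lambda\to\infty$. The maximizer in step 4 is therefore interior. Its stationarity condition is $Q(f_w\psi(f_w))=\theta\|w\|_1$ for the rescaled $w$, which gives the second condition.

Exact line search is unnecessary. Any $\lambda$ below the maximizer satisfies the required inequality, and bisection finds one that loses at most half of the gain from step 3.
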